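\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\rms}{\operatorname{rms}}

\title{One Projection, One Maximum: A Short Convergence Proof for Component-Wise Federated Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL) with several tasks and modalities, each client trains only some blocks of the model, and the server averages each block over its owners. Lee et al.\ recently bounded the stationarity error of this scheme by tracking client drift block by block and step by step. We give a short proof in two stages. In the first, aggregation is written as one orthogonal projection, which removes the blocks from the argument. In the second, the largest gradient error of a round is shown to satisfy one linear inequality, which replaces the drift recursion. The proof allows a learning rate twelve times larger and gives a guarantee for arbitrary dataset sizes. It yields the bound of Lee et al., with their constants, whenever no client has more than twice the mean dataset size among the owners of any of its blocks. It also yields their bound for all dataset sizes under two conditions that their derivation uses implicitly. Counterexamples show that some such qualification is necessary.
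\end{abstract}

\section{Introduction}

In Federated Averaging (FedAvg)~\cite{mcmahan}, clients take several stochastic gradient steps on their own data and a server averages the results. When clients differ in modalities and tasks, they also differ in which encoders, experts and decoders they hold, so averaging is done one component at a time. Lee, Fang, Han, Hosseinalipour and Brinton~\cite{tap} analyze this procedure to motivate their personalization method, TAP. Their main theoretical result~\cite[Theorem~3.4]{tap}, which we call the \emph{TAP bound}, controls the average squared gradient norm of the server model for smooth non-convex losses.

\textbf{Challenges:} The derivation in~\cite{tap} introduces a drift variable for every block and every local step, and bounds these variables in terms of one another. Working block by block also creates two difficulties. The average gradient over the owners of a block is generally not the corresponding block of the global gradient. Moreover, the gradient in one block changes when a client moves in another. This leads to our question: \textit{Can the bound be proved without following individual blocks or individual local steps?}

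\subsection{Contributions}
Our proof rests on two observations. First, \textbf{\textit{component-wise aggregation is an orthogonal projection}}, whatever the pattern of ownership. Second, \textbf{\textit{the largest gradient error of a round is at most a quarter of itself plus a known quantity}}. The results are as follows:

\begin{itemize}[leftmargin=*]
\item We prove a convergence bound for component-wise FedAvg under the assumptions of~\cite{tap}, for arbitrary dataset sizes and interacting blocks (Theorem~\ref{thm:main}). Beyond elementary facts about inner products and expectations, the proof needs only the quadratic upper bound for a smooth function, applied once per round.

\item We obtain the TAP bound by comparing coefficients (Corollary~\ref{cor:tap}). This covers the setting in which the original derivation operates. It also covers equal dataset sizes with interacting blocks, which that derivation does not.

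\item We show that, if dataset sizes are unrestricted and nothing further is assumed, the TAP bound is false as printed under either reading of its aggregation rule (Appendix~\ref{app:examples}).
\end{itemize}

\section{Related Work}

\textbf{Analysis of FedAvg:} The usual proof pairs a progress lemma with a separate drift lemma~\cite{stich,scaffold,yang}; see~\cite{abc} for a recent instance with partial participation and weaker noise assumptions. The drift lemma is typically proved with squared norms, by unrolling a recursion or rearranging a double sum. Our descent step is the standard one, which treats a round as one inexact gradient step, as in~\cite{fednova,yang}. We replace the drift lemma by taking a maximum and absorbing it. This device is the familiar short-time estimate from Picard's method for differential equations. The triangle inequality in $L^2$ has also been applied to SCAFFOLD, together with a scalar recursion~\cite[Appendix~A.8]{tovmasyan}.

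\textbf{Averaging as Projection:} Li and Zhang~\cite{lizhang} view local SGD as SGD on a product space with delayed projections onto the consensus subspace, and analyze convex objectives. We take this viewpoint from them and apply it to partially overlapping models with a data-weighted inner product.

\textbf{Submodel Training:} The closest earlier analysis is that of Ding et al.~\cite{ding}, who interpret averaging over owners as diagonal preconditioning. For equal weights, their stationarity measure is our $|a|^2$ below, and their noise term also involves the smallest number of owners of a parameter. They allow client sampling but assume bounded stochastic gradients, so their theorem does not imply the TAP bound. The smallest number of owners also appears in~\cite{zhou}. Pillutla et al.~\cite{pillutla} treat one shared block together with a private block for each client. We know of no proof of the TAP bound other than the one in~\cite{tap}.

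\section{Setup and Convergence Analysis}

\subsection{Component-Wise FedAvg}

The trainable vector $\W\in\mathbb{R}^d$ is divided into disjoint blocks $r=0,\dots,R$. We write $\W_{[r]}$ for block $r$ of $\W$ and $\nabla_r$ for block $r$ of a gradient. There are $K$ clients. Block $r$ is owned by a set $S_r$ of $K_r\ge1$ of them, and $P_i$ sets to zero the blocks that client $i$ does not own. The loss of client $i$ satisfies $g_i(\W)=g_i(P_i\W)$, and the global objective is
\[
f(\W)=\sum_{i=1}^K p_i\,g_i(\W),
\]
where $p_i>0$ is the fraction of the data held by client $i$, so that $\sum_ip_i=1$.

The initial point $\W_0$ is fixed, and every client participates in every round. In round $t$, client $i$ takes $\tau\ge1$ steps
\begin{equation}\label{eq:local}
x_i^0=P_i\W_t,\qquad x_i^{s+1}=x_i^s-\eta_t\big(\nabla g_i(x_i^s)+\xi_i^s\big),\qquad 0\le s<\tau,
\end{equation}
where the minibatch error $\xi_i^s$ is supported on the client's blocks. The server then applies FedAvg to each block:
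\begin{equation}\label{eq:agg}
\W_{t+1,[r]}=\sum_{i\in S_r}\frac{p_i}{q_r}\,x^\tau_{i,[r]},\qquad q_r:=\sum_{i\in S_r}p_i\le1.
\end{equation}
The main text of~\cite{tap} prescribes FedAvg on each component, while its appendix uses the weights $1/K_r$ in place of $p_i/q_r$. We call \eqref{eq:agg} the \emph{weighted rule} and that variant the \emph{uniform rule}. The number
\[
\rho:=\max_r\max_{i\in S_r}\frac{K_r\,p_i}{q_r}\ge1
\]
compares the largest dataset with the mean dataset among the owners of a block. For equal dataset sizes, $\rho=1$ and the two rules coincide.

\subsection{Convergence of the Server Model}

We use Assumptions 3.1--3.3 of~\cite{tap}, in the following form.

\begin{assumption}\label{as:smooth}
Each $g_i$ is differentiable, and $\nabla g_i$ is $L$-Lipschitz for some $L>0$.
\end{assumption}

\begin{assumption}\label{as:noise}
Given everything that precedes a local step $s$, the errors $\xi_1^s,\dots,\xi_K^s$ are independent, have mean zero, and each has expected squared norm at most $\sigma^2$.
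\end{assumption}

\begin{assumption}\label{as:het}
For all $r$ and $\W$, we have $\frac1{K_r}\sum_{i\in S_r}\|\nabla_rg_i(\W)-\nabla_rf(\W)\|^2\le\zeta_r^2$.
\end{assumption}

Independent sampling is left implicit in~\cite{tap}, where it is used to bound the variance of a sum of $K_r\tau$ errors by $K_r\tau\sigma^2$. The block gradient $\nabla_rf(\W)$ is written there as $\nabla f(\widetilde{\W}_{[r]})$. Put
\[
Z:=\sum_{r=0}^R\zeta_r^2,\qquad C_K:=\sum_{r=0}^R\frac1{K_r},\qquad K_{\min}:=\min_rK_r,\qquad H_k:=\sum_{t=0}^{T-1}\eta_t^k.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:smooth}--\ref{as:het}, the weighted rule with $0<\eta_t\le\frac1{4L\tau}$ satisfies, for every $T\ge1$,
\begin{equation}\label{eq:main}
\frac\tau4\sum_{t=0}^{T-1}\eta_t\,\E\|\nabla f(\W_t)\|^2\le f(\W_0)-\E f(\W_T)+\frac{\rho L\tau\sigma^2}{K_{\min}}H_2+L^2\tau^3\Big(\frac{\sigma^2}\tau+\rho Z\Big)H_3.
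\end{equation}
\end{theorem}

To compare with~\cite{tap}, we record two properties that its derivation uses in addition to the three assumptions:
\begin{align}
\nabla_rf(\W)&=\frac1{K_r}\sum_{i\in S_r}\nabla_rg_i(\W),\label{eq:identity}\\
\|\nabla_rg_i(\W)-\nabla_rg_i(\W')\|&\le L\|\W_{[r]}-\W'_{[r]}\|.\label{eq:blocksmooth}
\end{align}
The first is invoked there as a fact. The second enters when the gradient error in block $r$ is bounded by the drift of block $r$ alone. That derivation also takes $R\ge1$.

\begin{corollary}[The TAP bound]\label{cor:tap}
Let Assumptions~\ref{as:smooth}--\ref{as:het} hold, with $R\ge1$ and $0<\eta_t\le\frac1{4L\tau}$. Suppose that either
\begin{enumerate}[label=(\roman*)]
\item the weighted rule is used and $\rho\le2$, which includes both rules for equal dataset sizes; or
\item the uniform rule is used, the dataset sizes are arbitrary, and \eqref{eq:identity} and \eqref{eq:blocksmooth} hold.
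\end{enumerate}
Then
\begin{align}
\frac1{H_1}\sum_{t=0}^{T-1}\eta_t\,\E\|\nabla f(\W_t)\|^2\le{}&\frac{8\big(f(\W_0)-\E f(\W_T)\big)}{H_1}+16L\tau\big(C_K\sigma^2+3\tau Z\big)\frac{H_2}{H_1}\nonumber\\
&+16\tau^3L^2\big(R\sigma^2+Z\big)\frac{H_3}{H_1}.\label{eq:tap}
\end{align}
\end{corollary}

Inequality~\eqref{eq:tap} is exactly the conclusion of~\cite[Theorem~3.4]{tap}, whose learning-rate condition reduces to $\eta_t\le\frac1{48L\tau}$. For equal dataset sizes, \eqref{eq:main} is sharper in four ways: the left side gains a factor $\tau$, the sum $C_K$ is replaced by its largest term, the factor $R$ disappears, and $Z$ no longer multiplies $H_2$. Additional modality-task pairs therefore affect the error terms only through $Z$ and $K_{\min}$, for given $L$ and $\sigma$. Sec.~\ref{sec:method} sets up the argument, and Appendix~\ref{app:analysis} contains the proofs.

\section{A Two-Stage Argument}\label{sec:method}

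\subsection{Aggregation as One Projection}\label{sec:stack}

Let $\mathcal X$ be the space of tuples $x=(x_1,\dots,x_K)$ with $x_i=P_ix_i$, and define
\[
\langle x,y\rangle:=\sum_ip_i\,x_i^\top y_i,\qquad |x|^2:=\langle x,x\rangle,\qquad G(x):=\sum_ip_i\,g_i(x_i).
\]
In this inner product, $\nabla G(x)=(\nabla g_i(x_i))_i$, so $\nabla G$ is $L$-Lipschitz. Broadcasting is the linear map $J\W:=(P_i\W)_i$, and $G(J\W)=f(\W)$. Let $\Pi$ be the orthogonal projection onto the range of $J$. The squared distance
\begin{equation}\label{eq:dist}
|x-J\W|^2=\sum_r\sum_{i\in S_r}p_i\|x_{i,[r]}-\W_{[r]}\|^2
\end{equation}
is smallest when each $\W_{[r]}$ is the weighted mean of the $x_{i,[r]}$ over $i\in S_r$. Hence $\Pi$ is the weighted rule followed by a broadcast. In particular,
\begin{equation}\label{eq:proj}
|\Pi x|^2=\sum_r\frac1{q_r}\Big\|\sum_{i\in S_r}p_i\,x_{i,[r]}\Big\|^2,
\end{equation}
and the round \eqref{eq:local}--\eqref{eq:agg} is ordinary SGD on $G$ followed by one projection:
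\begin{equation}\label{eq:round}
x^0=J\W_t,\qquad x^{s+1}=x^s-\eta_t\big(\nabla G(x^s)+\xi^s\big),\qquad J\W_{t+1}=\Pi x^\tau.
\end{equation}

\subsection{Local Steps as One Maximum}

If the gradient kept its initial value throughout \eqref{eq:round}, the round would be one projected stochastic gradient step with step size $h=\eta_t\tau$. We measure the departure from this by a single number $\varepsilon$, the largest root-mean-square change of $\nabla G$ during the round. Gradient errors of size $\varepsilon$ move the iterate by at most $h\varepsilon$, which in turn changes the gradient by at most $Lh\varepsilon\le\varepsilon/4$. So $\varepsilon$ bounds itself; this is inequality~\eqref{eq:self} below.

\textbf{Remark:} This inequality replaces the $(R+1)\tau$ drift variables per round in~\cite{tap}, the three-term splitting of client gradients, and the double sums. The separate estimate of the mean-square server update is also unnecessary, because its gradient part cancels against the first-order term in~\eqref{eq:descent}. That estimate is the source of the term $3\tau Z$ in \eqref{eq:tap}.

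\section{Conclusion and Future Work}

A round of component-wise FedAvg is one inexact projected gradient step, whose error is controlled by one linear inequality. This gives a short proof of the TAP bound, together with a sharper form that accounts for unequal dataset sizes. Like~\cite{tap}, we analyzed full participation. With client sampling, the aggregation map is random and need not be an orthogonal projection, and it would be useful to find an equally short argument for that case.

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Analysis}\label{app:analysis}

Since the gradients are Lipschitz and the noise is square-integrable, all iterates are square-integrable and all expectations below are finite. Fix a round $t$. Until we sum over rounds, $\E$ is conditional on everything before that round. Thus
\[
u:=\nabla G(x^0)=(\nabla g_i(\W_t))_i\qquad\text{and}\qquad a:=\Pi u
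\]
are deterministic.

\subsection{Lemma}

We first express the assumptions in the space $\mathcal X$ of Sec.~\ref{sec:stack}.

\begin{lemma}\label{lem:dict}
For $0\le s<\tau$,
\[
\|\nabla f(\W_t)\|^2\le|a|^2,\qquad |u|^2\le|a|^2+\rho Z,\qquad \E|\xi^s|^2\le\sigma^2,\qquad \E|\Pi\xi^s|^2\le\frac{\rho\sigma^2}{K_{\min}}.
\]
\end{lemma}

\begin{proof}
For $x=u$, the inner sum in \eqref{eq:proj} is $\nabla_rf(\W_t)$, and $q_r\le1$ gives the first bound. For the second, $a$ is the point nearest to $u$ in the range of $J$, so
\[
|u|^2-|a|^2=|u-a|^2\le|u-J\nabla f(\W_t)|^2\le\rho Z,
\]
by \eqref{eq:dist}, $p_i\le p_i/q_r\le\rho/K_r$, and Assumption~\ref{as:het}. The third follows from Assumption~\ref{as:noise} and $\sum_ip_i=1$. For the fourth, the cross terms in \eqref{eq:proj} have mean zero when $x=\xi^s$, so
\[
\E|\Pi\xi^s|^2=\sum_r\sum_{i\in S_r}\frac{p_i}{q_r}\,p_i\,\E\|\xi^s_{i,[r]}\|^2\le\frac\rho{K_{\min}}\,\E|\xi^s|^2.\qedhere
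\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\rms(y):=(\E|y|^2)^{1/2}$ for the $L^2$ norm of a random vector, and set
\[
h:=\eta_t\tau\le\frac1{4L},\qquad e^s:=\nabla G(x^s)-u,\qquad \varepsilon:=\max_{0\le s<\tau}\rms(e^s).
\]
The $\xi^s$ are martingale differences, so they have mean zero and are pairwise orthogonal in $L^2$. The same holds for the $\Pi\xi^s$.

\textbf{Gradient error:} By \eqref{eq:round}, $x^0-x^s=\eta_t\sum_{j<s}(u+\xi^j)+\eta_t\sum_{j<s}e^j$. Since $|e^s|\le L|x^s-x^0|$, the triangle inequality gives
\begin{equation}\label{eq:self}
\varepsilon\le Lh\sqrt{|u|^2+\sigma^2/\tau}+Lh\,\varepsilon.
\end{equation}
As $(1-Lh)^{-2}\le16/9<2$, Lemma~\ref{lem:dict} yields
\begin{equation}\label{eq:eps}
\varepsilon^2\le2L^2h^2\big(|a|^2+\rho Z+\sigma^2/\tau\big).
\end{equation}

\textbf{Descent:} Let $\bar e$ and $\bar\xi$ be the averages of $\Pi e^s$ and $\Pi\xi^s$ over $0\le s<\tau$. Then $\Pi x^\tau-x^0=-h(a+\bar e+\bar\xi)$, where
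\[
\rms(\bar e)\le\varepsilon,\qquad \E\bar\xi=0,\qquad \E|\bar\xi|^2\le\frac{\rho\sigma^2}{\tau K_{\min}}.
\]
Integrating $\nabla G$ along a segment gives $G(x^0+v)\le G(x^0)+\langle u,v\rangle+\frac L2|v|^2$. Take $v=\Pi x^\tau-x^0$, which lies in the range of $\Pi$, so that $\langle u,v\rangle=\langle a,v\rangle$. Using $|y+z|^2\le2|y|^2+2|z|^2$ and $Lh^2\le h/2$, we obtain
\begin{align}
\E f(\W_{t+1})-f(\W_t)&\le-h\,\E\langle a,a+\bar e\rangle+\frac h2\,\E|a+\bar e|^2+Lh^2\,\E|\bar\xi|^2\nonumber\\
&=-\frac h2|a|^2+\frac h2\,\E|\bar e|^2+Lh^2\,\E|\bar\xi|^2\label{eq:descent}\\
&\le-\frac h4|a|^2+L^2h^3\Big(\frac{\sigma^2}\tau+\rho Z\Big)+\frac{\rho Lh^2\sigma^2}{\tau K_{\min}}.\nonumber
\end{align}
The last line uses \eqref{eq:eps} and $L^2h^2\le1/4$. Substitute $|a|^2\ge\|\nabla f(\W_t)\|^2$ and $h=\eta_t\tau$, take total expectations, and sum over $t$. This gives \eqref{eq:main}. \qed

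\subsection{Proof of Corollary~\ref{cor:tap}}

In case (i), multiply \eqref{eq:main} by $8/H_1$. The result implies \eqref{eq:tap} term by term, because
\[
2\tau\ge1,\qquad \rho/K_{\min}\le2C_K,\qquad \sigma^2/\tau+\rho Z\le2(R\sigma^2+Z).
\]

In case (ii), \eqref{eq:blocksmooth} makes $\nabla_rg_i$ a function of block $r$ alone. Up to an additive constant, $g_i$ is therefore a sum of $L$-smooth functions $g_{i,r}(\W_{[r]})$ of its blocks. By \eqref{eq:identity}, $f$ equals $\sum_rf_r(\W_{[r]})$ up to a constant, where $f_r:=K_r^{-1}\sum_{i\in S_r}g_{i,r}$. Under the uniform rule, block $r$ thus follows a one-block run on $f_r$ with $K_r$ equally weighted clients. This run has heterogeneity at most $\zeta_r^2$, and its noise satisfies Assumption~\ref{as:noise} given the history of all blocks. Apply Theorem~\ref{thm:main} to each run and add:
\[
\frac\tau4\sum_{t=0}^{T-1}\eta_t\,\E\|\nabla f(\W_t)\|^2\le f(\W_0)-\E f(\W_T)+L\tau C_K\sigma^2H_2+L^2\tau^3\Big(\frac{(R+1)\sigma^2}\tau+Z\Big)H_3.
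\]
Multiplying by $8/H_1$ and using $R+1\le2R$ gives \eqref{eq:tap}. \qed

\section{Counterexamples for Unrestricted Dataset Sizes}\label{app:examples}

These examples are not needed for the proofs above. Each satisfies Assumptions~\ref{as:smooth}--\ref{as:het} with $L=1$, starts at $\W_0=0$, and uses a constant learning rate $\eta\le\frac1{48L\tau}$. Each violates \eqref{eq:tap}.

\textbf{Weighted rule with large $\rho$:} Take two scalar blocks, both owned by all $K=64$ clients, with $g_i(\W)=\frac12\|\W\|^2$ and $p_1=\frac12$. Client $1$ has noise $\pm(1,0)$ with equal probabilities, and the other clients have none. Then $R=\sigma=1$, $Z=0$ and $C_K=\frac1{32}$. For $\tau=T=1$ and $\eta=\frac1{48}$, we have $f(\W_1)=\eta^2/8$. The left side of \eqref{eq:tap} is $0$, while the right side is $\eta(-1+\frac12+\frac13)<0$.

\textbf{Uniform rule with \eqref{eq:blocksmooth} but not \eqref{eq:identity}:} Two clients with weights $\frac34$ and $\frac14$ own both of two blocks. Their losses are $v^\top\W$ and $-v^\top\W$ for a unit vector $v$, and there is no noise. The server never moves, so the left side of \eqref{eq:tap} is $\frac14$. The right side tends to $0$ with $\eta$. This is an instance of the objective inconsistency discussed in~\cite{fednova}.

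\textbf{Uniform rule with \eqref{eq:identity} but not \eqref{eq:blocksmooth}:} Let $\eta=10^{-5}$, $R=\eta^{-2}$, $\tau=2$, $\sigma=0$ and $c=\eta\sin1$. The blocks are scalars $y,z_1,\dots,z_R$. One client has weight $\frac13$, owns all blocks, and has loss $c\sum_rz_r$. For each $r\ge1$, two further clients have weight $\frac1{3R}$ each, own $y$ and $z_r$, and have losses
\[
g_{r,\pm}=\pm\big(y+\eta^2\sin(y/\eta)\sin(z_r/\eta)\big).
\]
The Hessian of $g_{r,+}$ in $(y,z_r)$ has eigenvalues $\cos((y+z_r)/\eta)$ and $-\cos((y-z_r)/\eta)$, so $L=1$ is valid. The paired losses cancel, so $f=\frac c3\sum_rz_r$. Each $z_r$ has three owners, so \eqref{eq:identity} holds. All client derivatives in $y$ are at most $2$ in absolute value, and those in $z_r$ are at most $\eta$. Since a variance is at most the corresponding second moment, we may take $Z=4+R\eta^2=5$.

Starting from zero, client $(r,\pm)$ moves to $(y,z_r)=(\mp\eta,0)$ and then to $(\mp2\eta,\eta c)$. The first client ends with $y=0$ and $z_r=-2\eta c$ for all $r$. Every block averages to zero, so $\W_t=0$ for all $t$. The left side of \eqref{eq:tap} is $Rc^2/9=(\sin1)^2/9>0.07$, while the right side is $960\eta+640\eta^2<0.01$.

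\end{document}
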